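\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A short proof of the Lyapunov theorem for local integral input-to-state stability under nondegenerate dissipation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the Lyapunov theorem of Bi, Deng, Zheng, and Zhu on the integral input-to-state stability (iISS) and local iISS (LiISS) of non-autonomous infinite-dimensional systems, with a necessary correction to its local part. As in their proof, classical solutions are taken to exist and to continue while they remain bounded. We replace their chain of four comparison results by one integration of a monotone quantity, which also gives a $\KL$-function in closed form. The iISS assertion is obtained as originally stated. The LiISS assertion is false as originally stated, since its hypotheses hold for $\dot x=0$. We prove it under a nondegeneracy condition: the net dissipation rate has a divergent time integral at every small nonzero value of the state norm. This condition holds whenever the original argument applies and in all of the original applications. Finally, we show that it cannot be weakened when the time-varying coefficients are continuous and the rates are locally Lipschitz, with the dissipative rate bounded by a quadratic function.
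\end{abstract}

\noindent\textit{Key words:} Integral input-to-state stability, infinite-dimensional system, non-autonomous system, Lyapunov method

\section{Introduction}\label{sec:intro}

Input-to-state stability (ISS), due to Sontag \cite{Sontag1989}, bounds the state of a control system by a decaying function of the initial state plus a function of the amplitude of the input. Its integral variant (iISS) \cite{Sontag1998} measures the input by its energy instead. For finite-dimensional systems, Angeli, Sontag, and Wang \cite{ASW} proved that iISS is equivalent to the existence of an iISS Lyapunov function. The sufficiency part was carried over to Banach spaces in \cite{MI} for autonomous systems and in \cite{Heni} for time-varying ones; see also \cite{MRH} for other characterizations and \cite{MP} for a survey.

For systems with superlinear terms, large solutions may blow up, and only a local property can be expected. Bi, Deng, Zheng, and Zhu \cite{BDZZ} studied the local iISS (LiISS) of such systems by means of functionals satisfying
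\begin{align*}
\dot V\leq -g_1(t)\theta_1(\|x\|_X)+g_2(t)\theta_2(\|x\|_X)+\phi(\|u(t)\|_U),
\end{align*}
where $0\leq g_2\leq g_1$, $\int_0^{\infty}g_1=+\infty$, and $\theta_1,\theta_2,\phi$ are $\K$-functions with $\theta_2\leq\theta_1$ near the origin. Their main result, \cite[Theorem 1]{BDZZ}, states that such an LiISS Lyapunov functional (LiISS-LF) guarantees LiISS, and that it guarantees iISS if $g_2\equiv0$.

The local part of this statement needs a correction. For the scalar equation $\dot x=0$, the function $V=x^2$ meets all the requirements with $g_1=g_2=1$ and $\theta_1(s)=\theta_2(s)=s^2$, yet no nonzero solution decays. We exclude such cancellations by asking that
\begin{align}\label{ND}
\int_0^{\infty}\big(g_1(t)\theta_1(s)-g_2(t)\theta_2(s)\big)\dd t=+\infty\quad\text{for all sufficiently small } s>0.
\end{align}
This is automatic if $g_2\equiv0$. It is also automatic if $\theta_2(s)=o(\theta_1(s))$ as $s\to0^+$, as is the case in the local applications in \cite{BDZZ}.

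The proofs in \cite{ASW,Ingalls,MI,Heni,BDZZ} all rest on a version of the comparison principle \cite[Corollary IV.3]{ASW} for $y'\leq-\mu(y)+v$; see also \cite[Appendix B.4]{Mir}. That principle is built in three stages. First, the unforced inequality is solved by separation of variables, and the result is shown to be a $\KL$-function \cite[Lemma 4.4]{LSW}. Next, the estimate is extended to inequalities with a perturbation inside the argument of $\mu$ \cite[Lemma IV.2]{ASW}. Last, an auxiliary forced equation with a Lipschitz rate is solved and compared with $y$. In \cite{BDZZ}, these stages become Lemmas 1--3, and a fourth result, Proposition 1, localizes them.

In this paper, we show that the theorem needs none of the three stages. If $y'\leq-g(t)\mu(y)+v$ with $g,\mu,v\geq0$, then $z(t):=y(t)-\int_0^tv$ is nonincreasing and lies below $y$. Hence, \emph{the final value $z(t)$ is a lower bound for $y$ on all of $[0,t]$}. If $\mu$ is nondecreasing and $z(t)>0$, one integration gives
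\begin{align*}
z(t)+\mu(z(t))\int_0^tg(\tau)\dd\tau\leq y(0),
\end{align*}
and the decay of $z$ can be read off.

The ingredients of this argument have precedents. The integral of the input is subtracted in the proof of \cite[Corollary IV.3]{ASW}, there from the solution of the auxiliary equation. Bounding the dissipation of a monotone Lyapunov function from below by a constant is the classical argument for asymptotic stability; see the proof of \cite[Theorem 4.1]{Khalil}. The exit-time argument and the final passage from $V$ to the norm are standard and also appear in \cite{BDZZ}. What we add is the observation that the first two devices, applied directly to $y$, make the comparison principles unnecessary. The results of \cite{ASW,Ingalls,MI,Heni} also treat global estimates with nonmonotone rates, which the theorem of \cite{BDZZ} does not involve and which we do not consider.

Throughout, as in the proof in \cite{BDZZ}, solutions are taken to exist and to continue while they remain bounded. In this setting, the contributions are the following:
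\begin{enumerate}
\item[(i)] We prove the iISS part of \cite[Theorem 1]{BDZZ} as stated, and its LiISS part under \eqref{ND}, using only elementary calculus. No auxiliary differential equation and no smoothness of the rates are needed.
\item[(ii)] The proof gives an explicit $\KL$-function, reduces the coefficient of the input energy in the estimate of $V$ from $2$ to $1$, and applies to a set of data containing the one used in \cite{BDZZ}.
\item[(iii)] We show that \eqref{ND} is exactly the missing hypothesis when $g_1,g_2$ are continuous, $\theta_1,\theta_2$ are locally Lipschitz, and $\theta_1(s)\leq Cs^2$: for any such functions violating \eqref{ND}, there is a scalar counterexample.
\end{enumerate}

Section \ref{sec:scalar} contains the scalar estimate. Section \ref{sec:main} proves the Lyapunov theorem in Banach spaces and applies it to quadratic functionals in Hilbert spaces. Section \ref{sec:examples} presents the counterexamples and a system that the original argument does not reach, and Section \ref{sec:conclusion} concludes.

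\medskip
\noindent\textbf{Notation}\quad We write $\Rp:=[0,+\infty)$. The class $\K$ consists of the continuous, strictly increasing functions $\gamma:\Rp\to\Rp$ with $\gamma(0)=0$, and $\K_\infty$ consists of its unbounded members. A continuous function $\beta:\Rp\times\Rp\to\Rp$ belongs to $\KL$ if $\beta(\cdot,t)\in\K$ for each $t\geq0$ and $\beta(s,\cdot)$ decreases strictly to $0$ for each $s>0$. The Euclidean norm is denoted by $|\cdot|$.

\section{A decay estimate for differential inequalities with time-varying coefficients}\label{sec:scalar}

In this section, we prove the only auxiliary result that is needed.

\begin{lemma}\label{lem}
Let $g:\Rp\to\Rp$ be locally integrable with $G(t):=\int_0^tg(\tau)\dd\tau\to+\infty$ as $t\to+\infty$. Let $\mu:\Rp\to\Rp$ be continuous, nondecreasing, and positive on $(0,+\infty)$. Set
\begin{align}\label{b}
\kappa(s):=s\min\{s,\mu(s)\},\qquad \Gamma(t):=G(t)+\frac{1+t}{2+t},\qquad b(s,t):=\kappa^{-1}\left(\frac{s^2}{\Gamma(t)}\right).
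\end{align}
Then $b\in\KL$. Moreover, if $T\in(0,+\infty]$, the functions $y,v:[0,T)\to\Rp$ are continuous, and $y$ is continuously differentiable on $(0,T)$ with
\begin{align}\label{ineq}
y'(t)\leq-g(t)\mu(y(t))+v(t),\quad\forall t\in(0,T),
\end{align}
then
\begin{align*}
y(t)\leq b(y(0),t)+\int_0^tv(\tau)\dd\tau,\quad\forall t\in[0,T).
\end{align*}
\end{lemma}

\begin{proof}
The function $\min\{s,\mu(s)\}$ is continuous, nondecreasing, and positive for $s>0$, so $\kappa\in\K_\infty$. The function $\Gamma$ is continuous, positive, strictly increasing, and unbounded. Thus $b\in\KL$.

Let $z(t):=y(t)-\int_0^tv(\tau)\dd\tau$. By \eqref{ineq}, we have $z'\leq-g\mu(y)\leq0$. Fix $t\in[0,T)$ and put $c:=z(t)\leq y(0)$. We must show that $c\leq b(y(0),t)$, and may assume that $c>0$. For $\tau\in(0,t)$, we have $y(\tau)\geq z(\tau)\geq c$, and hence $z'(\tau)\leq-g(\tau)\mu(c)$. Integration gives
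\begin{align*}
c+G(t)\mu(c)\leq y(0).
\end{align*}
Since $\Gamma\leq1+G$, it follows that
\begin{align*}
\Gamma(t)\kappa(c)\leq c\,\big(c+G(t)\mu(c)\big)\leq y(0)^2,
\end{align*}
that is, $c\leq b(y(0),t)$.
\end{proof}

\section{LiISS of non-autonomous infinite-dimensional systems}\label{sec:main}

Let $X$ be a Banach space, $U$ a normed linear space, and $U_c:=C(\Rp,U)$. We consider the system
\begin{align}\label{sys}
\dot x(t)=A(t)x(t)+F(t,x(t),u(t)),\qquad x(0)=x_0,
\end{align}
with $x_0\in D(A(0))$ and $u\in U_c$. Here, $A(t):D(A(t))\subset X\to X$ is linear, and $F(t,\cdot,u)$ maps a subspace of $X$ containing $D(A(t))$ into $X$. In \cite{BDZZ}, each $A(t)$ generates an analytic semigroup and this subspace is a fractional power space; neither fact is used below.

A \emph{solution} on $[0,T)$ means a classical one: it is continuous on $[0,T)$ and continuously differentiable on $(0,T)$, where it satisfies $x(t)\in D(A(t))$ and the equation. We use the following well-posedness assumption:
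\begin{enumerate}
\item[\textbf{(W)}] Every $(x_0,u)\in D(A(0))\times U_c$ gives rise to a maximal solution, and a maximal solution that is bounded in $X$ is defined on all of $\Rp$.
\end{enumerate}
The proof of \cite[Theorem 1]{BDZZ} uses both parts of (W), referring to \cite{Pazy} for them. We state them explicitly because no regularity is imposed on $F$. The second part is the boundedness-implies-continuation property, which is also assumed in \cite[Theorem 2.6]{Heni}. Without (W), our estimates still hold for every solution on its interval of existence.

\subsection{The LiISS Lyapunov theorem in Banach spaces}

We first recall the two definitions of \cite{BDZZ}.

\begin{definition}\label{def:iISS}
System \eqref{sys} is \emph{iISS} if there are $\beta\in\KL$, $\sigma\in\K_\infty$, and $\gamma\in\K$ such that, for all $(x_0,u)\in D(A(0))\times U_c$, the maximal solutions are global and satisfy
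\begin{align}\label{iISS}
\|x(t)\|_X\leq\beta(\|x_0\|_X,t)+\sigma\left(\int_0^t\gamma(\|u(\tau)\|_U)\dd\tau\right),\quad\forall t\geq0.
\end{align}
It is \emph{LiISS} if this is required only for $(x_0,u)$ in a set
\begin{align*}
\mathscr B_R:=\left\{(x_0,u)\in D(A(0))\times U_c\ \Big|\ \|x_0\|_X+\sigma_0\left(\int_0^t\gamma_0(\|u(\tau)\|_U)\dd\tau\right)\leq R,\ \forall t\geq0\right\}
\end{align*}
with some $R>0$, $\sigma_0\in\K_\infty$, and $\gamma_0\in\K$.
\end{definition}

\begin{definition}\label{def:LF}
A continuously differentiable $V:\Rp\times X\to\Rp$ is an \emph{LiISS-LF} of system \eqref{sys} if the following conditions hold:
\begin{enumerate}
\item[(i)] for some $\alpha_1,\alpha_2\in\K_\infty$,
\begin{align}\label{sandwich}
\alpha_1(\|x\|_X)\leq V(t,x)\leq\alpha_2(\|x\|_X),\quad\forall t\geq0,\ x\in X;
\end{align}
\item[(ii)] for some locally integrable $g_1,g_2$, some $\theta_1,\theta_2,\phi\in\K$, and some $R'>0$ with
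\begin{align}\label{data}
0\leq g_2\leq g_1,\qquad\int_0^\infty g_1(t)\dd t=+\infty,\qquad\theta_2\leq\theta_1\ \text{on }[0,R'],
\end{align}
every solution satisfies, at all positive times in its interval of existence,
\begin{align}\label{diss}
\frac{\mathrm d}{\mathrm dt}V(t,x(t))\leq-d(t,\|x(t)\|_X)+\phi(\|u(t)\|_U),
\end{align}
where $d(t,s):=g_1(t)\theta_1(s)-g_2(t)\theta_2(s)$.
\end{enumerate}
An LiISS-LF with $g_2\equiv0$ is an \emph{iISS-LF}.
\end{definition}

Next, we put condition \eqref{ND} in a form that is easy to check.

\begin{definition}\label{def:ND}
An LiISS-LF is \emph{nondegenerate} if, after decreasing $R'$ if necessary, at least one of the following conditions holds:
\begin{align*}
\textbf{(N1)}\ \ \int_0^\infty\big(g_1(t)-g_2(t)\big)\dd t=+\infty;\qquad\qquad\textbf{(N2)}\ \ \theta_2(s)<\theta_1(s),\ \forall s\in(0,R'].
\end{align*}
\end{definition}

This is equivalent to \eqref{ND}. Indeed, $d=(g_1-g_2)\theta_1+g_2(\theta_1-\theta_2)$ is a sum of two nonnegative terms for $s\leq R'$, so (N1) implies \eqref{ND}. If (N1) fails, then the first term is integrable in $t$ while $g_2$ is not, and \eqref{ND} reduces to (N2).

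We can now state the Lyapunov theorem.

\begin{theorem}\label{thm}
Assume \textup{(W)}. If system \eqref{sys} has an iISS-LF, then it is iISS. If it has a nondegenerate LiISS-LF, then it is LiISS, with
\begin{align}\label{region}
\gamma_0:=\phi,\qquad\sigma_0:=\alpha_2^{-1},\qquad R:=\alpha_2^{-1}\big(\tfrac12\alpha_1(R')\big).
\end{align}
In both cases, \eqref{iISS} holds with $\gamma:=\phi$ and $\sigma(s):=\alpha_1^{-1}(2s)$.
\end{theorem}

\begin{proof}
Let $x$ be a maximal solution on $[0,T)$, with $(x_0,u)\in\mathscr B_R$ in the local case. Put
\begin{align*}
y(t):=V(t,x(t)),\qquad v(t):=\phi(\|u(t)\|_U),\qquad E(t):=\int_0^tv(\tau)\dd\tau.
\end{align*}

\emph{Step 1: a monotone rate.} If (N1) holds, let $g:=g_1-g_2$ and $\theta:=\theta_1$. Otherwise, (N2) holds, and we let
\begin{align*}
g:=g_1,\qquad\theta(s):=\min\big\{\theta_1(r)-\theta_2(r)\ \big|\ \min\{s,R'\}\leq r\leq R'\big\}.
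\end{align*}
In either case, $g\geq0$, $\int_0^\infty g=+\infty$, and $\theta$ is continuous, nondecreasing, and positive on $(0,+\infty)$. Using $\theta_2\leq\theta_1$ in the first case and $g_2\leq g_1$ in the second, we obtain
\begin{align}\label{rate}
d(t,s)\geq g(t)\theta(s)\geq0,\quad\forall t\geq0,\ s\in[0,R'].
\end{align}
For an iISS-LF, (N1) holds and $d=g\theta$, so \eqref{rate} is valid for all $s\geq0$ and Step 2 is skipped.

\emph{Step 2: the norm stays below $R'$.} By \eqref{region}, the numbers $\|x_0\|_X$ and $\alpha_2^{-1}(E(t))$ have sum at most $R$. Neither exceeds $R$ and one of them is smaller, so
\begin{align}\label{small}
y(0)+E(t)\leq\alpha_2(\|x_0\|_X)+E(t)<2\alpha_2(R)=\alpha_1(R'),\quad\forall t\geq0.
\end{align}
In particular, $\|x_0\|_X<R'$. Suppose that $t^*$ is the first time at which $\|x(t^*)\|_X=R'$. Then \eqref{diss} and \eqref{rate} give $y'\leq v$ on $(0,t^*)$. Hence $\alpha_1(R')\leq y(t^*)\leq y(0)+E(t^*)$, contrary to \eqref{small}.

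\emph{Step 3: the estimate.} In both cases, \eqref{rate} now applies along the whole solution. Since $\|x(t)\|_X\geq\alpha_2^{-1}(y(t))$, inequality \eqref{diss} yields \eqref{ineq} with $\mu:=\theta\circ\alpha_2^{-1}$. By Lemma \ref{lem} and \eqref{sandwich},
\begin{align}\label{final}
\alpha_1(\|x(t)\|_X)\leq y(t)\leq b(\alpha_2(\|x_0\|_X),t)+E(t),\quad\forall t\in[0,T),
\end{align}
where $b$ does not depend on the solution. The right-hand side is bounded on bounded time intervals, so $T=+\infty$ by (W). Finally, $\alpha_1^{-1}(p+q)\leq\alpha_1^{-1}(2p)+\alpha_1^{-1}(2q)$ for $p,q\geq0$. Therefore, \eqref{iISS} holds with $\beta(s,t):=\alpha_1^{-1}\big(2b(\alpha_2(s),t)\big)$.
\end{proof}

\begin{remark}\label{rem:compare}
Nondegeneracy excludes no case that the local argument of \cite{BDZZ} can handle. That argument sets $\alpha_3:=\theta_1\circ\alpha_2^{-1}$ and $\alpha_4:=\theta_2\circ\alpha_1^{-1}$, and builds its $\KL$-function by integrating the reciprocal of $\min\{s,\alpha_3(s)-\alpha_4(s)\}$. It therefore needs $\alpha_3(s)>\alpha_4(s)$ for small $s>0$. This implies (N2), since $\alpha_1\leq\alpha_2$ gives
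\begin{align*}
\theta_1(s)=\alpha_3(\alpha_2(s))>\alpha_4(\alpha_2(s))\geq\theta_2(s)\quad\text{for small }s>0.
\end{align*}
The converse fails: (N2) does not even imply $\alpha_3\geq\alpha_4$ near the origin; see Section \ref{sec:ode}. Step 1 avoids this difficulty by subtracting the two rates before passing from the norm to $V$.
\end{remark}

\begin{remark}
In \cite{BDZZ}, the counterpart of \eqref{final} has $2E(t)$ in place of $E(t)$, and the set $\mathscr B_R$ has the same $R$ and $\sigma_0$ but $\gamma_0=2\phi$. On the other hand, the function $b$ in \eqref{b} is chosen for simplicity and does not give optimal decay rates, about which the theorem makes no claim.
\end{remark}

\begin{remark}
Step 2 uses only that $d\geq0$ for $s\leq R'$. Thus, under (W), any LiISS-LF, degenerate or not, gives global existence and the bound $\alpha_1(\|x(t)\|_X)\leq\alpha_2(\|x_0\|_X)+E(t)$ on $\mathscr B_R$. Only the decay can be lost.
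\end{remark}

\subsection{Quadratic LiISS-LFs in Hilbert spaces}

In this section, $X$ is a real Hilbert space. For the quadratic functionals of \cite[Theorem 2]{BDZZ}, nondegeneracy is automatic.

\begin{corollary}
Assume \textup{(W)}. Let $P(t)$, $t\geq0$, be a continuously differentiable family of bounded self-adjoint operators with $\eta_1\|x\|_X^2\leq\langle P(t)x,x\rangle\leq\eta_2\|x\|_X^2$ for constants $\eta_1,\eta_2>0$. Let $a_1,a_2$ be locally integrable with $0\leq a_2\leq Ma_1$ for some $M>0$ and $\int_0^\infty a_1=+\infty$. Suppose that, for some $m_1,m_2>2$ and $\zeta\in\K$,
\begin{align*}
&\langle\dot P(t)x,x\rangle+2\langle A(t)x+F(t,x,u),P(t)x\rangle\\
&\qquad\leq-a_1(t)\|x\|_X^2+a_2(t)\big(\|x\|_X^{m_1}+\|x\|_X^{m_2}\big)+\zeta(\|u\|_U)
\end{align*}
for all $t>0$, $x\in D(A(t))$, and $u\in U$. Then system \eqref{sys} is LiISS. If $a_2\equiv0$, it is iISS.
\end{corollary}

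\begin{proof}
The left-hand side is the derivative of $V(t,x):=\langle P(t)x,x\rangle$ along solutions. Hence $V$ is an LiISS-LF with $\alpha_i(s)=\eta_is^2$, $g_1=a_1$, $g_2=a_2/M$, $\theta_1(s)=s^2$, $\theta_2(s)=M(s^{m_1}+s^{m_2})$, and $\phi=\zeta$. Condition (N2) holds because $m_1,m_2>2$, and $V$ is an iISS-LF if $a_2\equiv0$. Theorem \ref{thm} applies.
\end{proof}

\section{Illustrative examples}\label{sec:examples}

The two examples in this section describe the scope of Theorem \ref{thm}. They play no part in its proof.

\subsection{Scalar systems with degenerate LiISS-LFs}

The following result extends the counterexample $\dot x=0$ from the introduction.

\begin{proposition}\label{prop}
Let $g_1,g_2$ be continuous and let $\theta_1,\theta_2\in\K$ be locally Lipschitz. Assume that \eqref{data} holds and that $\theta_1(s)\leq Cs^2$ for all $s\geq0$ with some $C>0$. If \eqref{ND} fails, then there is a system \eqref{sys} with $X=U=\mathbb R$ that satisfies \textup{(W)}, has an LiISS-LF with these four functions and any $\phi\in\K$, and is not LiISS.
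\end{proposition}

\begin{proof}
Since (N1) and (N2) both fail, $g_1-g_2$ is integrable and there are $s_k\to0^+$ with $\theta_1(s_k)=\theta_2(s_k)$. Define
\begin{align*}
H(t):=1+C\int_t^\infty\big(g_1(\tau)-g_2(\tau)\big)\dd\tau,\qquad\omega:=\max\{\theta_1-\theta_2,0\},
\end{align*}
and consider
\begin{align*}
\dot x=f(t,x):=-\frac{g_2(t)\,\omega(|x|)}{2H(t)\,x}\quad(x\neq0),\qquad f(t,0):=0.
\end{align*}
This has the form \eqref{sys} with $A(t)=-1$ and $F(t,x,u)=x+f(t,x)$. The function $f$ is continuous, is locally Lipschitz in $x$ for $x\neq0$, and satisfies $|f(t,x)|\leq\frac C2g_2(t)|x|$. By Gronwall's inequality, solutions cannot blow up, reach $0$ in finite time, or leave $0$. They are therefore unique and global, and (W) holds.

The function $V(t,x):=H(t)x^2$ is continuously differentiable and satisfies $x^2\leq V\leq H(0)x^2$. Along solutions,
\begin{align*}
\dot V&=-C(g_1-g_2)x^2-g_2\,\omega(|x|)\\
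&\leq-(g_1-g_2)\theta_1(|x|)-g_2\big(\theta_1(|x|)-\theta_2(|x|)\big)=-d(t,|x|).
\end{align*}
Thus $V$ is an LiISS-LF. However, each constant $x\equiv s_k$ is a solution for $u\equiv0$, and any set $\mathscr B_R$ contains $(s_k,0)$ for large $k$. Then \eqref{iISS} would give $0<s_k\leq\beta(s_k,t)\to0$ as $t\to+\infty$, which is impossible.
\end{proof}

\subsection{LiISS of a time-varying ODE system with a superlinear term}\label{sec:ode}

We consider a simplified version of the closed-loop system in \cite[Section 4.1]{BDZZ}:
\begin{align}\label{ode}
\dot x_1=g(t)\big(-x_1+x_1^4\big),\qquad\dot x_2=-\big(1+g(t)\big)x_2+u,\qquad g(t):=\frac1{1+t}.
\end{align}
Assumption (W) holds since the right-hand side is continuous in $t$ and locally Lipschitz in $x$. Let $V:=\frac12x_1^2+\frac14x_2^4$. One of $x_1^2$ and $x_2^2$ is at least $\frac12|x|^2$, so
\begin{align*}
x_1^2+x_2^4\geq\theta_1(|x|),\qquad\theta_1(s):=\tfrac14\min\{s^2,s^4\}.
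\end{align*}
Hence \eqref{sandwich} holds with $\alpha_1:=\frac14\theta_1$ and $\alpha_2(s):=s^2+s^4$. Young's inequality $x_2^3u\leq\frac34x_2^4+\frac14u^4$ gives
\begin{align*}
\dot V=-g(t)\big(x_1^2+x_2^4\big)+g(t)x_1^5-x_2^4+x_2^3u\leq-g(t)\theta_1(|x|)+g(t)|x|^5+\tfrac14u^4.
\end{align*}
With $g_1=g_2=g$ and $\theta_2(s):=s^5$, condition (N2) holds for $R'=\frac15$. By Theorem \ref{thm}, system \eqref{ode} is LiISS.

In the notation of Remark \ref{rem:compare}, we have $\alpha_3(s)\sim\frac14s^2$ and $\alpha_4(s)\sim(16s)^{5/4}$ as $s\to0^+$. Thus $\alpha_3<\alpha_4$ for small $s>0$, and the scalar inequality used in \cite{BDZZ} gives no decay for this functional.

\section{Conclusion}\label{sec:conclusion}

In this work, we derived the Lyapunov theorem of \cite{BDZZ} from the monotonicity of the Lyapunov functional minus the input energy, without any comparison principle. Under the well-posedness assumption (W), the iISS assertion holds as originally stated, and the LiISS assertion holds once the nondegeneracy condition \eqref{ND} is added. Some such condition is unavoidable, and \eqref{ND} is the weakest possible for the coefficients and rates covered by Proposition \ref{prop}. We do not claim its necessity outside that class.

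\end{document}
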